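\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\newcommand{\En}{\mathbb{E}_n}
\numberwithin{equation}{section}

\begin{document}

\title[Lasso Inference without Factor Extraction]{Lasso Inference without Factor Extraction: Cross-Fitting Works and Double Selection Fails under Factor Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study inference on a treatment coefficient when many observed controls are noisy measurements of latent confounding factors. The regressions on the controls are then dense, standard lasso bounds are too weak for root-$n$ inference, and existing procedures extract the factors or transform the data first. We show that this step is unnecessary under a condition on the loadings that holds almost surely for draws from any bounded nondegenerate distribution. The ordinary lasso selects on the order of $\sqrt{n\log p}$ controls, and its prediction risk has exact order $1/\sqrt{n\log p}$. This is smaller than the standard bound by a factor of $\log p$, and it is $o(n^{-1/2})$. The cross-fitted lasso estimator is therefore asymptotically equivalent to an oracle that observes the factors. The number of factors is never chosen, and only slightly more than $\sqrt n$ controls need to load on them. One further sample split makes the distance to the oracle polynomially smaller than the standard error. Post-double-selection behaves differently. With one confounding factor, uncorrelated idiosyncratic components and no treatment effect, its $t$-statistic diverges at the exact rate $(\log p)^{3/2}$. The cause is the least squares refit and not omitted variables.
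\end{abstract}

\maketitle

\section{Introduction}

A researcher with many potential control variables usually reduces dimension in one of two ways. One may suppose that few controls matter and use the lasso, or suppose that the controls measure a few latent factors and use principal components. Each method is commonly thought to need its own model. Since lasso-based inference is routinely applied to strongly correlated economic data, it is important to know what it does when the factor model is the right one.

The question can be posed in the partial factor model
\begin{equation}\label{intro}
y_i=\alpha d_i+\xi'f_i+U_i'\theta+\epsilon_i,\qquad d_i=b_d'f_i+U_i'\gamma_d+\eta_i,\qquad X_i=\Lambda f_i+U_i .
\end{equation}
Here $i\le n$, $X_i$ holds $p$ observed controls, $f_i$ is a latent confounder of fixed dimension, and $\theta$ and $\gamma_d$ are approximately sparse. \citet{HL} observe that the regressions of $y_i$ and $d_i$ on $X_i$ are dense in this model, so that methods built on sparsity should be expected to do badly. They propose the factor-lasso, which extracts the factors before running the lasso. Its validity rests on pervasive factors whose number is selected consistently, and they leave weaker factors and imperfect selection as open problems.

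There is a quantitative reason to doubt the plain lasso here. A combination of $k$ controls measures $f_i$ with mean squared error of order $1/k$ at best. The usual oracle inequality thus bounds the prediction risk by $\min_k(1/k+k\log p/n)\asymp\sqrt{\log p/n}$, while debiased machine learning \citep{DML} asks for risks that are $o(n^{-1/2})$. Approximate sparsity alone cannot close this gap. For large $p$, \citet{BCNZ} prove that no estimator of $\alpha$ is root-$n$ consistent over all regressions with $k$-term squared error $O(1/k)$.

Our first contribution is to show that the lasso closes the gap anyway. With a conventional penalty, its risk in (\ref{intro}) is at most a constant times
\[
\frac{1}{\sqrt{n\log p}}+\frac{s\log p}{n},
\]
where $s$ measures the sparse part, and the first term is the exact order when it dominates. Hence the standard cross-fitted lasso estimator of $\alpha$ has the same limit distribution as the factor-lasso. It does not use the number of factors, and it remains valid for some factors that are far too weak for principal components to detect. Its bias vanishes relative to the standard error only at the rate $1/\sqrt{\log p}$. We show that fitting the lassos on separate subsamples makes this rate polynomial.

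The key condition is that the best proxies for the factors do not form an isolated group of about $\sqrt n$ controls. It holds for independent draws of the loadings from any bounded nondegenerate distribution. We show by example that it cannot be dropped.

Our second contribution concerns post-double-selection \citep{BCH}, which runs least squares on the union of the controls chosen by two lassos. Under sparsity it is asymptotically equivalent to the cross-fitted lasso. We prove that in a one-factor model it rejects a true null of no effect with probability tending to one. Its bias exceeds the omitted variable bias of the selected controls by a factor of at least order $\log^2p$.

Earlier work on sparse-plus-factor structures changes the estimator. Examples are \citet{KS}, \citet{HL} and \citet{FLY}, who add estimated factors, and \citet{lava}, \citet{CBM} and \citet{GCB}, who add a ridge component or shrink the leading singular values of the design. \citet{LTWX} allow the number of principal components to be overstated. For the unmodified lasso, \citet{DGR} found forecasts comparable to those from principal components, and \citet{BTG} give prediction bounds in latent variable models. These are the closest antecedents of our risk bound, and they do not treat inference on $\alpha$. The idea that weights spread over many noisy proxies remove factor bias appears in the synthetic control analysis of \citet{Ferman}. \citet{WZ} and \citet{KMR} document other weaknesses of double selection, due to under-selection and to the choice of the regressor matrix. The extra sample split that we use is the double cross-fitting of \citet{NR}. To our knowledge, the rate $1/\sqrt{n\log p}$ in this model and its consequences for inference are new.

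Section \ref{s2} sets out a panel version of the model and the algorithm. Section \ref{s3} gives the assumptions and main results. Section \ref{s4} treats post-double-selection, and Section \ref{s5} examines the condition on the loadings. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|J|$ for cardinality, and $\En$ for a sample average. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. The constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line. Throughout,
\[
L=\log p,\qquad \kappa=\sqrt{L/n},\qquad h=\kappa/L=1/\sqrt{nL}.
\]
An event holds \emph{with high probability} if its probability is at least $1-Cn^{-c}$ for all large $n$.

\section{Panel Model and Algorithm}\label{s2}

\subsection{Panel Partial Factor Model}
For units $i\le n$ and periods $t\le T$, let
\begin{align}
y_{it}&=\alpha d_{it}+\xi_t'f_i+U_{it}'\theta+\nu_t+\epsilon_{it},\label{my}\\
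d_{it}&=b_{dt}'f_i+U_{it}'\gamma_d+\mu_t+\eta_{it},\\
X_{it}&=\Lambda_tf_i+\rho_t+U_{it}.\label{mx}
\end{align}
The dimension $K$ of $f_i$ is fixed and unknown. Units are i.i.d., and the variables of one unit may be dependent over time. The case $T=1$ is (\ref{intro}). The model of \citet{HL} also has additive individual effects. Subtracting individual means puts it in the form (\ref{my})--(\ref{mx}), and our assumptions then refer to the demeaned variables and loadings.

For each $t$, both reduced forms are instances of
\begin{equation}\label{generic}
Z_i=\mu+b'f_i+U_i'\gamma+e_i,\qquad X_i=\rho+\Lambda f_i+U_i .
\end{equation}
For $Z=d$ we have $(b,\gamma,e)=(b_{dt},\gamma_d,\eta)$. For $Z=y$ we have $b=b_{yt}=\xi_t+\alpha b_{dt}$, $\gamma=\gamma_y=\theta+\alpha\gamma_d$ and $e=\alpha\eta+\epsilon$. Row $j$ of $\Lambda$ is denoted by $\lambda_j'$.

\subsection{Estimation Algorithm}
The only tool is the lasso of $Z$ on the raw controls,
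\begin{equation}\label{lasso}
(\widehat\beta_0,\widehat\beta)\in\arg\min_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}\ \tfrac12\En(Z-\beta_0-X'\beta)^2+\sum_{j=1}^p\widehat\kappa_j|\beta_j| .
\end{equation}
Let $\widehat J$ be the support of $\widehat\beta$. We measure risk against the infeasible regression on $(f,U)$:
\[
R=E\big[(Z-\widehat\beta_0-X'\widehat\beta-e)^2\,\big|\,\widehat\beta_0,\widehat\beta\big],
\]
where $(Z,X,e)$ is a new observation.

\begin{framed}
\noindent Algorithm (\textbf{Cross-Fitted Lasso Estimation of $\alpha$}.)
\begin{enumerate}
\item Divide the units into a fixed number of folds (at least two) of nearly equal size.
\item For each fold and each $t$, use the units outside the fold in one of two ways.

\emph{Single cross-fitting.} Run (\ref{lasso}) for $y_{it}$ and for $d_{it}$ on $X_{it}$. Let $\widehat e_{it}$ and $\widehat\eta_{it}$ be the resulting residuals inside the fold, and set $\check\eta_{it}=\widehat\eta_{it}$.

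\emph{Double cross-fitting.} Halve the outside units. Use one half to produce $\widehat e_{it}$ and $\widehat\eta_{it}$ as above. Use the other half for a second lasso of $d_{it}$, with residuals $\check\eta_{it}$ inside the fold.
\item Compute $\widehat\alpha=\sum_{i,t}\check\eta_{it}\widehat e_{it}\big/\sum_{i,t}\check\eta_{it}\widehat\eta_{it}$ and
\[
\widehat\sigma_\eta^2=\frac1{nT}\sum_{i,t}\check\eta_{it}\widehat\eta_{it},\qquad
\widehat\sigma_{\eta\epsilon}=\frac1{nT}\sum_i\Big(\sum_t\check\eta_{it}(\widehat e_{it}-\widehat\alpha\widehat\eta_{it})\Big)^2 .
\]
\end{enumerate}
\end{framed}

With $T=1$, single cross-fitting is the partialling-out estimator of \citet{DML}. The lasso coefficients are not refitted by least squares. The lassos are run period by period because a coefficient vector common to all periods cannot in general track time-varying loadings.

\section{Assumptions and Asymptotic Theory}\label{s3}

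We consider sequences of data generating processes indexed by $n$. All conditions hold uniformly over $t$ and over the lassos that are run.

\subsection{Regularity Conditions}

\begin{assumption}[DGP]\label{a1}
In each period, with subscripts $i,t$ omitted:

(i) $Ef=0$, $Eff'=I_K$, $EU=0$ and $EUf'=0$. The vector $(f',U',\eta,\epsilon)'$ is sub-Gaussian with norm at most $C$.

(ii) $E(\eta|\epsilon,f,U)=E(\epsilon|\eta,f,U)=0$, and the corresponding conditional variances lie in $[c,C]$.

(iii) $\Sigma=EUU'$ has smallest eigenvalue at least $c$, and $\max_j\sum_k|\Sigma_{jk}|\le C$.

(iv) $|\alpha|+\|\xi_t\|+\|b_{dt}\|+\max_j\|\lambda_j\|+\|\theta\|_1+\|\gamma_d\|_1\le C$.
\end{assumption}

The data may be non-Gaussian and heteroskedastic, and the idiosyncratic components may be correlated.

\begin{assumption}[Rate Conditions]\label{a2}
$\log p=n^{o(1)}$. There is an integer $s\ge1$ with $s\log p=o(\sqrt n)$ such that $\sum_j\min(1,\gamma_j^2/\kappa^2)\le s$ for $\gamma\in\{\gamma_y,\gamma_d\}$.
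\end{assumption}

Write $S=\{j:|\gamma_j|>\kappa\}$, so that $|S|\le s$ and $\|\gamma_{S^c}\|^2\le s\kappa^2$.

\begin{assumption}[Penalty]\label{a3}
The penalties of each lasso are computed from its own response and regressors. Let $\sigma_j^2=E(U_j^2e^2)$. There are a constant $c_0>1$ and nonrandom $\kappa_j=\psi_j\kappa$ with $c_0\sqrt2\,\sigma_j\le\psi_j\le C$ such that $\max_j|\widehat\kappa_j-\kappa_j|\le h$ with high probability. Here $\kappa$ and $h$ are evaluated at the sample size of that lasso.
\end{assumption}

This covers sufficiently large constant multiples of $\kappa$, with or without standardizing the controls. When $E(U|f,\eta,\epsilon)=0$, it also covers the plug-in rule of \citet{BCCH}, provided the preliminary residuals have mean squared error $O(n^{-c})$ with high probability.

For a unit vector $q\in\mathbb R^K$, let $\ell_{(k)}(q)$ be the $k$th largest of the numbers $|q'\lambda_j|/\psi_j$. It measures the quality of the $k$th best proxy for $q'f$.

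\begin{assumption}[Many Comparable Proxies]\label{a4}
For some constant $c_1>0$, $m=\lceil\sqrt n\,p^{c_1}\rceil$ is at most $p$, and
\[
\text{(i) }\ \inf_q\ell_{(m)}(q)\ge c,\qquad\qquad\text{(ii) }\ \sup_q\{\ell_{(s)}(q)-\ell_{(m)}(q)\}\to0 .
\]
\end{assumption}

Part (i) replaces pervasiveness. Part (ii) says that, after the best $s-1$ proxies are set aside, somewhat more than $\sqrt n$ others are nearly tied. Section \ref{s5} verifies both parts for random loadings.

These conditions and those of \citet{HL} are not nested. They do not need Assumption \ref{a4}(ii), bounded $\ell_1$ norms or joint sub-Gaussianity, and they allow longer panels and larger $p$. We need neither pervasiveness nor an estimate of $K$. Our conditions exclude factors whose loadings all tend to zero.

\subsection{Main Results}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, the following hold with high probability for every solution of (\ref{lasso}).

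(i) $\displaystyle R\le C\Big(\frac1{\sqrt{n\log p}}+\frac{s\log p}n\Big)$ and $|\widehat J|\le C\sqrt{n\log p}$.

(ii) Let $a=b-\Lambda'\gamma_S$. If $\|a\|\ge c$ and $s\log^{3/2}p=o(\sqrt n)$, then also
\[
R\ge\frac c{\sqrt{n\log p}}\qquad\text{and}\qquad|\widehat J|\ge c\sqrt{n\log p}.
\]
\end{theorem}

The vector $a$ is the part of the factor effect that does not pass through the few important controls. Thus (ii) applies when the regression has a dense component.

A heuristic explains the rate. Take $X_j=f+U_j$ and $Z=f+e$ with independent standard normal variables. The lasso coefficients are roughly $(z_j-\tau)_+/\sqrt n$, where $z_j=\sqrt n\,\En U_je$ is pure noise. The threshold $\tau$ adjusts until the coefficients sum to one, which puts it at order $\sqrt{\log p}$. A normal variable that exceeds $\tau$ does so by only about $1/\tau$. Each selected control therefore gets a weight of order $1/(\tau\sqrt n)$, whereas the standard bound allows $\tau/\sqrt n$. About $\tau\sqrt n$ proxies enter, and their measurement errors average out. The proof shows that this also happens with unequal loadings and correlated errors.

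Let $\widehat\alpha^o=\alpha+\sum_{i,t}\eta_{it}\epsilon_{it}/\sum_{i,t}\eta_{it}^2$ be the oracle estimator, which knows the factors and all nuisance coefficients.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, there is $c_*\in(0,1/4)$ such that the following hold for $T\le n^{c_*}$.

(i) With single or double cross-fitting,
\[
\widehat\alpha-\widehat\alpha^o=O_P\Big(\frac1{\sqrt{n\log p}}+\frac{s\log p}n\Big).
\]

(ii) Suppose $s\le n^{1/2-c_2}$ for a constant $c_2>0$, on which $c_*$ may depend. With double cross-fitting,
\[
\widehat\alpha-\widehat\alpha^o=O_P(n^{-1/2-c_*}).
\]

(iii) The first term in (i) is sharp for single cross-fitting. If $T=1$, $|\alpha|\ge c$, $b_y=0$, $\gamma_y=0$, and the treatment equation meets the conditions of Theorem \ref{t1}(ii), then $|\widehat\alpha-\widehat\alpha^o|\ge c/\sqrt{n\log p}$ with probability tending to one.
\end{theorem}

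\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that $T^{-1/2}\sum_t\eta_{it}\epsilon_{it}$ has variance at least $c$ and third absolute moment at most $C$. Suppose also that either

(a) $T=o(\log p)$ and $Ts^2\log^2p=o(n)$, or

(b) double cross-fitting is used, $s\le n^{1/2-c_2}$ and $T\le n^{c_*}$.

\noindent Then $\sqrt{nT}(\widehat\alpha-\widehat\alpha^o)=o_P(1)$ and
\[
\sqrt{nT}\,\widehat\sigma_{\eta\epsilon}^{-1/2}\widehat\sigma_\eta^2(\widehat\alpha-\alpha)\to^d\mathcal N(0,1).
\]
\end{corollary}

For $T=1$, the moment condition and (a) hold automatically. The corollary applies along arbitrary sequences, so the usual confidence interval is valid uniformly over any class on which its conditions hold uniformly. The asymptotic variance equals that of the factor-lasso in Theorem 3.1 of \citet{HL}.

\section{Post-Double-Selection}\label{s4}

Let $T=1$, and run (\ref{lasso}) on the full sample for $y$ and for $d$. Denote the supports by $\widehat J_y$ and $\widehat J_d$ and the residuals by $\widehat e$ and $\widehat\eta$. The post-double-selection estimator $\widetilde\alpha$ is the coefficient on $d$ in the least squares regression of $y$ on $d$, a constant, and the controls in $J=\widehat J_y\cup\widehat J_d$. Let $\widetilde t$ be $\widetilde\alpha$ divided by its Eicker--White standard error. Let $a_y$ and $a_d$ be the values of $a$ in the two equations.

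\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold with $T=K=1$, $\Sigma$ diagonal and $\alpha=0$. Suppose $|a_y|,|a_d|\ge c$ and $s\log^{3/2}p=o(\sqrt n)$.

(i) With probability tending to one,
\[
c(\log p)^{3/2}\le\sgn(a_ya_d)\,\widetilde t\le C(\log p)^{3/2},
\]
and the same bounds hold with $\sqrt n\,\widetilde\alpha$ in place of $\widetilde t$.

(ii) In contrast, $\En\widehat\eta\widehat e=\En\eta\epsilon+O_P(h)$. The coefficient on $d$ in the population regression of $y$ on $(d,1,X_J)$, with $J$ held fixed, is also $O_P(h)$.
\end{theorem}

Since $h=o(n^{-1/2})$, part (ii) says that the selected controls are adequate and that the lasso residuals are accurate enough for testing. The bias arises in the refit.

To see why, let all loadings and factor effects be positive. The lasso for $y$ picks proxies whose measurement errors happen to correlate positively with $\epsilon$. The lasso for $d$ does the same with $\eta$. Least squares on the union can subtract one group of proxies from the other, which cancels the factor. In the sample, this contrast correlates positively with $\epsilon$ and negatively with $\eta$. Controlling for it creates a positive association between $y$ and $d$.

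The theorem applies even when no confounder is hidden. Take $X_j=f+U_j$, $y=p^{-1}\sum_jX_j+\epsilon$ and $d=p^{-1}\sum_jX_j+\eta$, with independent standard normal variables, equal penalties and $p=\lceil n^{3/4}\rceil$. The conditions hold with $s=\lceil n^{1/4}\rceil$. Here least squares on all controls and the cross-fitted lasso both give valid tests, while post-double-selection rejects with probability tending to one.

\section{The Condition on the Loadings}\label{s5}

Assumption \ref{a4} requires no smoothness of the distribution of the loadings.

\begin{proposition}\label{p1}
Suppose that at least $\sqrt n\,p^{2c_1}$ of the vectors $\lambda_j/\psi_j$ are independent draws from a fixed distribution whose support is bounded and spans $\mathbb R^K$. Suppose the others are zero, with fewer than $s$ exceptions. Then Assumption \ref{a4} holds almost surely.
\end{proposition}

For example, one may have $p=n^3$ controls of which only $n^{0.6}$ load on the factors. The eigenvalues of $\Lambda'\Lambda$ are then far below the level $\sqrt{p/n}$ at which principal components become informative \citep[cf.][]{Onatski}.

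No method can work with $O(\sqrt n)$ proxies. Let $y=f+\epsilon$, $d=f+\eta$ and $X=\lambda f+U$ with independent standard normal variables, where $\lambda$ has $m_0\ge4$ entries equal to one and the rest zero. Here $\alpha=0$. Now multiply $\lambda$ by $(1-1/m_0)^{1/2}$, divide $b_y$ and $b_d$ by the same number, and take $\Sigma=I+\lambda\lambda'/m_0$ with the original $\lambda$. Subtract $1/(m_0-1)$ from each entry of the covariance matrix of the two reduced-form errors. The law of $(y,d,X)$ is unchanged and Assumption \ref{a1} still holds, but $\alpha=-1/(m_0-2)$. So the number of proxies in Assumption \ref{a4}(i) is optimal up to the factor $p^{c_1}$, where $c_1$ may be arbitrarily small.

Assumption \ref{a4}(ii) cannot be removed either, even for a pervasive factor.

\begin{proposition}\label{p2}
Let $T=K=1$, $p\ge n$ and $\log p=n^{o(1)}$. Let $y=f+\epsilon$, $d=f+\eta$ and $X_j=\lambda_jf+U_j$ with independent standard normal variables. Use the penalty $\widehat\kappa_j=\psi\kappa$ for any fixed $\psi>\sqrt2$. There are constants $A>1$ and $\delta>0$ with the following property. If $\lfloor\delta\sqrt{n/\log p}\rfloor$ loadings equal $A$ and the rest equal one, then both versions of the algorithm satisfy $\sqrt n(\widehat\alpha-\alpha)\ge c\sqrt{\log p}$ with probability tending to one.
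\end{proposition}

The lasso concentrates on the outlying proxies here, and there are too few of them. Factor extraction protects against this configuration.

\appendix

\section{Proof of Theorem \ref{t1}}

The intercept absorbs $\mu$ and $\rho$, so we set both to zero. All statements are for large $n$. We often use $\log n\le2L$ and $L=n^{o(1)}$. Let
\[
F=(1,f')',\quad W=(F',U')',\quad g=\En Ue,\quad k_0=\lceil L^2\sqrt n\rceil,\quad\bar R=h+s\kappa^2 .
\]
By Assumption \ref{a1}, the eigenvalues of $EWW'$ and of $\Omega=E(e^2UU')$ lie in $[c,C]$.

\subsection{Concentration}

We use Theorem 1.1 of \citet{Zaitsev} in dimensions one and two. It concerns independent centered vectors $\xi_i$ such that
\[
|E(x'\xi_i)^2(w'\xi_i)^{l-2}|\le\tfrac12\,l!\,\tau^{l-2}\|w\|^{l-2}E(x'\xi_i)^2\quad\text{for all $x,w$ and integers $l\ge3$}.
\]
Let $V=\sum_i\xi_i$ and let $G$ be centered Gaussian with the same covariance. Then for every Borel set $A$ with $\varepsilon$-neighborhood $A^\varepsilon$, we have $P(V\in A)\le P(G\in A^\varepsilon)+Ce^{-c\varepsilon/\tau}$, and likewise with $V$ and $G$ interchanged.

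For $j\ne k$, the vector $e(U_j,U_k)'$ is sub-exponential with covariance at least $cI$. After division by $\sqrt n$ it meets the condition with $\tau=C/\sqrt n$, as does each coordinate. Take $G\sim\mathcal N(0,\Omega)$ and $\varepsilon=n^{-1/4}$. Then
\begin{equation}\label{zai}
P\{\sqrt n(g_j,g_k)\in A\}\le P\{(G_j,G_k)\in A^\varepsilon\}+p^{-4}.
\end{equation}
The same holds in the other direction and for single coordinates.

\begin{lemma}\label{l1}
Fix $\delta\in(0,1)$. With high probability:

(a) $|x'(\En WW'-EWW')w|\le C\kappa\sqrt k\,\|x\|\|w\|$ for $k\in\{1,k_0\}$ and all $k$-sparse $x,w$;

(b) $\|\En Fe\|\le\delta\kappa$;

(c) $|g_j|\le\kappa_j-c\kappa$ for all $j$.

\noindent The constants in (a) and (c) do not depend on $\delta$. Moreover, $\max_jP(|g_j|>\delta\kappa)\le2p^{-c\delta^2}$.
\end{lemma}

\begin{proof}
For (a), apply Bernstein's inequality on $1/4$-nets of the unit spheres of all pairs of supports. There are at most $e^{CkL}$ pairs of net points, and $kL=o(n)$. Part (b) and the last claim are Bernstein's inequality. For (c), fix $c'\in(1,c_0)$ and take $c$ so small that $\sqrt n(\kappa_j-c\kappa)\ge c'\sigma_j\sqrt{2L}+\varepsilon$. By (\ref{zai}), (c) fails with probability at most $2p^{1-c'^2}+p^{-3}$.
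\end{proof}

\subsection{Exceedances of the penalty}

For $r\in\mathbb R^K$ and an integer $x$, let
\[
N(r,x)=\#\{j:|\lambda_j'r+g_j|>\kappa_j+xh\}.
\]
The next lemma is the source of the gain of a factor $L$. It says that if $O(1/h)$ of these scores exceed the penalty, then they typically exceed it by $O(h)$ rather than $O(\kappa)$.

\begin{lemma}\label{l2}
Fix $M>0$. With high probability, every $r$ with $\|r\|\le M\kappa$ and $N(r,2)\le M/h$ satisfies the following, with constants depending on $M$:

(a) the set $\mathcal E(r)=\{j:|\lambda_j'r|>\kappa_j-c\kappa\}$ has at most $s$ elements;

(b) $N(r,-2)\le C/h$;

(c) $\sum_j(|\lambda_j'r+g_j|-\kappa_j+h)_+^2\le C\bar R$.
\end{lemma}

\begin{proof}
Choose a net of at most $CL^K$ points in the ball $\|r\|\le M\kappa$ such that every $r$ in the ball has a net point $r_0$ with $\max_j|\lambda_j'(r-r_0)|\le h$. Then
\begin{equation}\label{net}
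N(r_0,x+1)\le N(r,x)\le N(r_0,x-1).
\end{equation}
By Lemma \ref{l1}(c), all counts vanish for $x>C_1L$, for some constant $C_1$. Let $\bar\Phi$ be the standard normal upper tail, and define
\[
\bar N(r,x)=\sum_j\sum_\pm\bar\Phi\big(\sqrt n(\kappa_j+xh\pm\lambda_j'r)/\sigma_j\big).
\]

\textbf{Step 1: The counts concentrate.} We claim that with high probability, for all net points and all $-3\le x\le C_1L$,
\begin{equation}\label{conc}
|N(r_0,x)-\bar N(r_0,x)|\le\tfrac12\bar N(r_0,x)+n^{1/4}.
\end{equation}
Write $N=\sum_j1\{\sqrt ng_j\in A_j\}$. Each $A_j$ is a union of two disjoint half-lines with endpoints in $[-C\sqrt L,C\sqrt L]$. The normal hazard rate at $z$ lies between $z$ and $|z|+1$. Moving the endpoints by $\varepsilon$ therefore changes $P(G_j\in A_j)$ by a factor $1+O(\varepsilon\sqrt L)$. Put $N^+=\sum_j1\{G_j\in A_j^\varepsilon\}$. By (\ref{zai}),
\[
EN\ge(1-C\varepsilon\sqrt L)\bar N-1,\qquad EN^2\le E(N^+)^2+1,\qquad EN^+\le(1+C\varepsilon\sqrt L)\bar N .
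\]
Let $Q$ be the correlation matrix of $G$, and let $c_{jl}$ be the orthonormal Hermite coefficients of the $j$th indicator in $N^+$. Entrywise powers of $Q$ have norm at most $\|Q\|\le C$, by Schur's inequality. Hence
\[
\Var N^+=\sum_{l\ge1}\sum_{j,k}c_{jl}c_{kl}(Q_{jk})^l\le C\sum_j\sum_{l\ge1}c_{jl}^2\le C\,EN^+ .
\]
It follows that $E(N-\bar N)^2\le C(\varepsilon\sqrt L\,\bar N^2+\bar N+1)$. By Markov's inequality, (\ref{conc}) fails for a given $(r_0,x)$ with probability at most $C\sqrt L\,n^{-1/4}$. There are at most $CL^{K+1}$ such pairs, which proves the claim.

Now let $r$ be as in the lemma. By (\ref{net}) and (\ref{conc}),
\begin{equation}\label{few}
\bar N(r_0,3)\le C/h .
\end{equation}

\textbf{Step 2: Few means are close to the penalty.} Let $\mathcal E_0=\{j:|\lambda_j'r_0|>(1-\delta)\kappa_j\}$ for a small constant $\delta$, and suppose $|\mathcal E_0|\ge s$. With $q=r_0/\|r_0\|$, this means $\|r_0\|\ell_{(s)}(q)>(1-\delta)\kappa$. Assumption \ref{a4}(ii) and $\|r_0\|\le M\kappa$ give $\|r_0\|\ell_{(m)}(q)\ge(1-2\delta)\kappa$. So $m$ indices satisfy $|\lambda_j'r_0|\ge(1-2\delta)\kappa_j$. If $\delta$ is small enough, then
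\[
\bar N(r_0,3)\ge m\,\bar\Phi(C\delta\sqrt L)\ge\sqrt n\,p^{c_1/2}.
\]
This contradicts (\ref{few}). Thus $|\mathcal E_0|<s$, and (a) follows because $h=o(\kappa)$.

\textbf{Step 3: The counts decay geometrically.} For $j\notin\mathcal E_0$ and $-3\le x\le C_1L$, both arguments of $\bar\Phi$ in $\bar N(r_0,x)$ lie in $[c\sqrt L,C\sqrt L]$. A unit increase in $x$ raises them by $1/(\sigma_j\sqrt L)$. By the hazard bounds, it multiplies each of these terms by a factor in $[e^{-C},e^{-c}]$. With (\ref{few}), this gives $\bar N(r_0,x)\le s+Ce^{-cx}/h$. By (\ref{net}) and (\ref{conc}),
\[
N(r,x)\le C(s+n^{1/4}+e^{-cx}/h),\qquad-2\le x\le C_1L .
\]
This proves (b). The sum in (c) is at most
\[
h^2\sum_{-1\le x\le C_1L}(2x+3)N(r,x)\le C\{h+(s+n^{1/4})\kappa^2\}\le C\bar R.\qedhere
\]
\end{proof}

\subsection{The first-order conditions}

Define
\[
\Delta=\widehat\beta-\gamma,\qquad\pi=\big(-\widehat\beta_0,\ (b-\Lambda'\widehat\beta)'\big)',\qquad u=\pi'F-U'\Delta .
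\]
The lasso residual is $e+u$, and $R=\|\pi\|^2+\Delta'\Sigma\Delta$. Let
\[
r=\En f(e+u),\qquad v=\Lambda r+g,\qquad\zeta=-\En Uu=\Sigma\Delta+\vartheta,
\]
where $\vartheta=(\En UU'-\Sigma)\Delta-(\En UF')\pi$. The optimality conditions of (\ref{lasso}) are $\En(e+u)=0$ and
\begin{equation}\label{kkt}
|v_j-\zeta_j|\le\widehat\kappa_j\ \text{ for all }j,\qquad v_j-\zeta_j=\widehat\kappa_j\sgn(\widehat\beta_j)\ \text{ for }j\in\widehat J .
\end{equation}

\begin{lemma}\label{l3}
Under Assumptions \ref{a1}--\ref{a3} and \ref{a4}(i), with high probability:

(a) $\|\Delta\|_1\le C$, \ $\|r\|+\|\pi\|+\|v\|_\infty+\|\zeta\|_\infty+\|\Sigma\Delta\|_\infty\le C\kappa$, \ and $\|\Delta\|^2\le C\kappa$;

(b) $\|\vartheta_J\|\le L^2\kappa$ whenever $|J|\le k_0$, and $|\Delta'\vartheta|+|\gamma_{S^c}'\vartheta|\le h$;

(c) $\#\{j:|\vartheta_j|\ge h/2\}\le5L^6$ and $\#\{j:|\zeta_j|\ge h\}\le C/h$.
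\end{lemma}

\begin{proof}
We work on the events of Lemma \ref{l1} and Assumption \ref{a3}.

(a) By Assumption \ref{a4}(i), the convex set $\{\Lambda'w:\|w\|_1\le1,\ \|w\|_\infty\le1/m\}$ has support function at least $c$ on the unit sphere. It thus contains the ball of radius $c$. So there is $w$ with $\Lambda'w=b-\Lambda'\gamma$, $\|w\|_1\le C$ and $\|w\|^2\le C/m\le C\kappa$.

Up to the constant $\frac12\En e^2$, the minimized criterion equals
\[
\tfrac12\En u^2+\pi'\En Fe-g'\Delta+\sum_j\widehat\kappa_j|\widehat\beta_j| .
\]
At the competitor $(0,\gamma+w)$ we have $\pi=0$, and the criterion is at most $\frac12w'\Sigma w+C\kappa\le C\kappa$. At the solution, $\widehat\beta_0=\En(Z-X'\widehat\beta)$ gives $\|\pi\|\le C(1+\|\widehat\beta\|_1)$. By Lemma \ref{l1}(b) and (c), the criterion there is at least $(c\kappa-h-C\delta\kappa)\|\widehat\beta\|_1-C\kappa$. Taking $\delta$ small yields $\|\Delta\|_1+\|\pi\|\le C$.

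Consequently $\|\vartheta\|_\infty\le C\kappa$, and $\|\Sigma\Delta\|_1\le C$ by Assumption \ref{a1}(iii). By (\ref{kkt}), $|\lambda_j'r|\le C\kappa+|(\Sigma\Delta)_j|$. Averaging over $m$ indices with $|\lambda_j'r|\ge c\|r\|$ gives $\|r\|\le C\kappa+C/m\le C\kappa$. The identity
\begin{equation}\label{rid}
(0,r')'=\En Fe+\En Fu=\En Fe+(\En FF')\pi-(\En FU')\Delta
\end{equation}
then gives $\|\pi\|\le C\kappa$. The bounds on $v$, $\zeta$ and $\Sigma\Delta=\zeta-\vartheta$ follow in turn, using (\ref{kkt}). Finally, $c\|\Delta\|^2\le\|\Delta\|_1\|\Sigma\Delta\|_\infty\le C\kappa$.

(b) Sorting the entries of a vector $x$ by magnitude splits it into $k_0$-sparse blocks whose norms sum to at most $\|x\|+\|x\|_1/\sqrt{k_0}$. Apply this to $\Delta$ and use Lemma \ref{l1}(a). For $|J|\le k_0$,
\[
\|\vartheta_J\|\le C\kappa(\sqrt{k_0}\|\Delta\|+\|\Delta\|_1)+C\sqrt{k_0}\,\kappa^2\le CL^{5/4}\kappa\le L^2\kappa .
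\]
Both $x=\Delta$ and $x=\gamma_{S^c}$ satisfy $\|x\|_1\le C$ and $\|x\|^2\le C\kappa$. The same splitting gives $|x'\vartheta|\le CL^2\kappa^{3/2}=o(h)$.

(c) The first bound follows from (b), since $(L^2\kappa)^2=L^6h^2$ and $L^6=o(k_0)$. The second follows from the first and $\|\Sigma\Delta\|_1\le C$.
\end{proof}

\subsection{Completion of the proof}

(i) By (\ref{kkt}), $|v_j|>\kappa_j+2h$ implies $|\zeta_j|>h$. Lemma \ref{l3} thus gives $N(r,2)\le C/h$ and $\|r\|\le C\kappa$, so Lemma \ref{l2} applies to $r$. Each $j\in\widehat J$ has $|\zeta_j|\ge h$ or $|v_j|>\kappa_j-2h$. Therefore $|\widehat J|\le C/h$.

Let $\omega_j=(|v_j|-\widehat\kappa_j)_+$. Lemma \ref{l2}(c) gives
\begin{equation}\label{over}
\|\omega\|^2\le C\bar R .
\end{equation}
By (\ref{kkt}), $\widehat\beta_j\zeta_j=\widehat\beta_jv_j-\widehat\kappa_j|\widehat\beta_j|\le|\widehat\beta_j|\omega_j$. We use this off $S$ and use $|\zeta_j|\le C\kappa$ on $S$. With Lemma \ref{l3}(b),
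\[
\Delta'\zeta\le C\kappa\sqrt s\|\Delta\|+(\|\Delta\|+\kappa\sqrt s)\|\omega\|+|\gamma_{S^c}'\Sigma\Delta|+|\gamma_{S^c}'\vartheta|\le C\bar R^{1/2}\|\Delta\|+C\bar R .
\]
Also $c\|\Delta\|^2\le\Delta'\Sigma\Delta\le\Delta'\zeta+h$. Hence $\|\Delta\|^2\le C\bar R$, and so $R\le C\bar R$. For later use, (\ref{rid}) gives the in-sample bound
\begin{equation}\label{insample}
\En u^2=\pi'\En Fu+\Delta'\zeta\le C\bar R .
\end{equation}

(ii) Now $s\kappa^2=o(h)$. Let $\widetilde\Delta=\widehat\beta-\gamma_S$. Then $\Lambda'\widetilde\Delta=a+O(\kappa)$ by the bound on $\pi$. As the loadings are bounded,
\begin{equation}\label{lower}
c\le\|\widetilde\Delta\|_1\le(|\widehat J|+s)^{1/2}\|\widetilde\Delta\|,\qquad\|\widetilde\Delta\|=\|\Delta\|+o(\sqrt h).
\end{equation}
Note that $s=o(1/h)$. Inserting $|\widehat J|\le C/h$ gives $\|\Delta\|^2\ge ch$. Inserting $\|\Delta\|^2\le Ch$ gives $|\widehat J|\ge c/h$. \qed

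\section{Proof of Theorem \ref{t2} and Corollary \ref{cor}}

Each training sample has size between $cn$ and $n$. Assumptions \ref{a2} and \ref{a4} remain true at that size, and $\kappa$ and $h$ change by bounded factors. If $c_*$ is small, a union bound shows that the conclusions of Appendix A hold for all $O(T)$ lassos with probability tending to one.

\subsection{The lasso error in a fixed direction}

Two lassos fitted on independent samples put their weight on nearly unrelated controls. The next lemma makes this precise.

\begin{lemma}\label{l4}
Let $\mathcal G$ be the high-probability event of Appendix A. For every nonrandom $w$ with $\|w\|_1\le C$ and $\|w\|^2\le C\bar R$,
\[
E\big(|w'\Delta|1_{\mathcal G}\big)\le C\kappa p^{-c}+C\bar R^{1/2}(\sqrt s+L^2)\kappa .
\]
\end{lemma}

\begin{proof}
Let $1/\tau$ be the largest absolute row sum of $\Sigma$, and let $B=I-\tau\Sigma$. Then $\|B\|\le\varrho$ for a constant $\varrho<1$. The matrix $|B|$ of absolute values has row sums at most $2$. Write $\soft(x,k)=\sgn(x)(|x|-k)_+$. Condition (\ref{kkt}) is equivalent to
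\[
\widehat\beta_j=\soft\big(\gamma_j+\tau v_j+(B\Delta-\tau\vartheta)_j,\ \tau\widehat\kappa_j\big).
\]
Soft thresholding is nondecreasing and $1$-Lipschitz. Hence, for $j\in J=\widehat J\cup S$,
\[
\Delta_j=z_j+D_j(B\Delta-\tau\vartheta)_j,\qquad z_j=\soft(\gamma_j+\tau v_j,\tau\widehat\kappa_j)-\gamma_j,
\]
for some $D_j\in[0,1]$. Off $J$, the first identity holds with $D_j=0$ and $z_j=-\gamma_j$. With $D=\mathrm{diag}(D_j)$, we obtain
\[
\Delta=\sum_{l\ge0}(DB)^l(z-\tau D\vartheta).
\]

On $\mathcal G$ we have $|J|\le k_0$, so $\|D\vartheta\|\le L^2\kappa$. Also $|z_j|\le\tau\omega_j+C\min(|\gamma_j|,\kappa)$ and $\omega_j\le C\kappa$ for every $j$. If $j\notin\mathcal E(r)$ and $\omega_j>0$, then $|g_j|>\delta\kappa$ for a small constant $\delta$. Put $\chi_j=1\{|g_j|>\delta\kappa\}$. By (\ref{over}) and Lemma \ref{l2}(a), we can write $z=z^1+z^2$ with
\[
|z_j^1|\le C\kappa\chi_j,\qquad\|z^1\|^2\le C\bar R,\qquad\|z^2\|\le C\kappa\sqrt s .
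\]
Fix an integer $l_0\ge1$. Bound the first $l_0$ terms involving $z^1$ entrywise, and all other terms in Euclidean norm. This gives
\[
|w'\Delta|\le C\kappa\sum_{l<l_0}|w|'|B|^l\chi+C\varrho^{l_0}\bar R+C\bar R^{1/2}(\sqrt s+L^2)\kappa .
\]
By Lemma \ref{l1}, $E\chi_j\le2p^{-c'}$ for some $c'>0$. The first term thus has expectation at most $C\kappa2^{l_0}p^{-c'}$. Take $l_0=\lceil c'L/2\rceil$ and use $\bar R\le C\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Within a fold and a period, write
\[
\check\eta=\eta+u_1,\qquad\widehat\eta=\eta+u_2,\qquad\widehat e-\alpha\widehat\eta=\epsilon+u_3 .
\]
Here $u_k=\pi_k'F-U'\Delta_k$, and the coefficients depend only on the training data. Condition on training data for which Appendix A applies. Then $Eu_k^2\le C\bar R$, and $Eu_k^4\le C\bar R^2$ by sub-Gaussianity. The products of $\eta$ or $\epsilon$ with $u_k$ have mean zero. These products and the products $u_ku_l$ have variance at most $C\bar R$, and so do their averages over $t$.

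Let $\mathcal B$ be the average, over folds (weighted by size) and periods, of
\[
Eu_1u_3=\pi_1'\pi_3+\Delta_1'\Sigma\Delta_3 .
\]
Units are independent, so Chebyshev's inequality in each fold gives
\begin{align*}
\frac1{nT}\sum_{i,t}\check\eta_{it}(\widehat e_{it}-\alpha\widehat\eta_{it})&=\frac1{nT}\sum_{i,t}\eta_{it}\epsilon_{it}+\mathcal B+O_P\big(\sqrt{\bar R/n}\big),\\
\widehat\sigma_\eta^2&=\frac1{nT}\sum_{i,t}\eta_{it}^2+O_P(\bar R).
\end{align*}
The first average on the right is $O_P(n^{-1/2})$. The second is $\sigma_\eta^2+o_P(1)$, where $\sigma_\eta^2=T^{-1}\sum_tE\eta_{it}^2\ge c$. Therefore
\begin{equation}\label{expand}
\widehat\alpha-\widehat\alpha^o=\frac{\mathcal B+O_P(\sqrt{\bar R/n})}{\sigma_\eta^2+o_P(1)} .
\end{equation}

(i) By Cauchy--Schwarz, $|\mathcal B|\le C\bar R$. Also $\sqrt{\bar R/n}=o(\bar R)$.

(ii) Now $\Delta_1$ and $\Delta_3$ come from independent samples. Condition on the second, and apply Lemma \ref{l4} with $w=\Sigma\Delta_3$. Average over folds and periods, apply Markov's inequality, and use $|\pi_1'\pi_3|\le C\kappa^2$. This yields
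\[
\mathcal B=O_P\big(\kappa^2+\kappa p^{-c}+\bar R^{1/2}(\sqrt s+L^2)\kappa\big).
\]
We have $p\ge\sqrt n$, $s\le n^{1/2-c_2}$, $\bar R\le n^{-1/2}$ and $L=n^{o(1)}$. So (\ref{expand}) is $O_P(n^{-1/2-c_*})$ for small $c_*$.

(iii) In the outcome equation, $Z=e$. By Lemma \ref{l1} with $\delta$ small, $|\En X_j(e-\En e)|<\widehat\kappa_j$ for all $j$. That lasso therefore has $\widehat\beta=0$ and risk at most $\kappa^2$. In each fold, $Eu_1u_3=-\alpha R+O(\kappa\sqrt h)$, where $R\ge ch$ is the risk of the treatment lasso. Now apply (\ref{expand}). \qed

\subsection{Proof of Corollary \ref{cor}}

Under (a) or (b), Theorem \ref{t2} gives $\sqrt{nT}(\widehat\alpha-\widehat\alpha^o)=o_P(1)$. Let $\sigma_{\eta\epsilon}$ be the variance of $T^{-1/2}\sum_t\eta_{it}\epsilon_{it}$. By Lyapunov's theorem, $\sqrt{nT}\sigma_{\eta\epsilon}^{-1/2}\sigma_\eta^2(\widehat\alpha^o-\alpha)\to^d\mathcal N(0,1)$. We have already shown that $\widehat\sigma_\eta^2=\sigma_\eta^2+o_P(1)$. By Cauchy--Schwarz over $t$ and the fourth moment bounds above,
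\[
\frac1{nT}\sum_i\Big(\sum_t\big\{\check\eta_{it}(\widehat e_{it}-\widehat\alpha\widehat\eta_{it})-\eta_{it}\epsilon_{it}\big\}\Big)^2=O_P\big(T\bar R+T(\widehat\alpha-\alpha)^2\big)=o_P(1).
\]
The third moment bound gives $(nT)^{-1}\sum_i(\sum_t\eta_{it}\epsilon_{it})^2=\sigma_{\eta\epsilon}+o_P(1)$. Hence $\widehat\sigma_{\eta\epsilon}=\sigma_{\eta\epsilon}+o_P(1)$. \qed

\section{Proof of Theorem \ref{t3}}

Labels $y$ and $d$ distinguish the objects of Appendix A for the two lassos. Write $A=\widehat J_y$, $B=\widehat J_d$ and
\[
H=\kappa^2/h=\kappa L=L^{3/2}/\sqrt n .
\]
We work on the high-probability events of Appendix A, where $|A|\asymp|B|\asymp1/h$ and $\bar R\le Ch$. Since $\alpha=0$, the outcome lasso is a function of $(f_i,U_i,\epsilon_i)_{i\le n}$. The treatment lasso is a function of $(f_i,U_i,\eta_i)_{i\le n}$.

\textbf{Step 1: Proof of (ii).} Given $(f_i,U_i,\eta_i)_{i\le n}$, the $\epsilon_i$ are independent and centered with bounded variances. So $\En\epsilon u_d=O_P(\sqrt{h/n})$ by (\ref{insample}). The same conditioning bounds the mean of $\|g_B^y\|^2$ by $C|B|/n\le C\kappa$. By symmetry, $\En\eta u_y=O_P(\sqrt{h/n})$ and
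\begin{equation}\label{cross}
\|g^y_B\|^2+\|g^d_A\|^2=O_P(\kappa)=o_P(H).
\end{equation}
Since $|\En u_du_y|\le Ch$, we get $\En\widehat\eta\widehat e=\En\eta\epsilon+O_P(h)$.

The population residuals of $y$ and $d$ on $(1,X_J)$ equal $\epsilon$ and $\eta$ plus functions of $(f,U)$. These functions have mean squares no larger than the lasso risks. The covariance of the residuals is thus $O(h)$, and their variances are at least $c$. This proves (ii).

\textbf{Step 2: The effect of refitting.} In this step vectors are restricted to $J$. Let $M$ be the residual maker for $(1,X_J)$, and let $\widehat\Gamma$ be the sample covariance matrix of $X_J$. Applying $M$ to a response or to its lasso residual gives the same vector. Hence
\[
n^{-1}d'My=\En\widehat\eta\widehat e-x_d'\widehat\Gamma^{-1}x_y,\qquad x_y=\En X_J\widehat e=(\lambda r_y+g^y-\zeta^y)_J,
\]
where $\lambda=\Lambda$ is a vector and $x_d$ is defined likewise.

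Let $\Gamma=\Sigma_{JJ}+\lambda_J\lambda_J'$. Any $X_J'w$ is a $(|J|+1)$-sparse combination of the entries of $W$, whose coefficients have squared norm comparable to $w'\Gamma w$. As $\kappa\sqrt{k_0}\to0$, Lemma \ref{l1}(a) gives $\|\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-I\|\to0$.

Put $\|x\|_*^2=x'\Gamma^{-1}x$. Then $\|x\|_*\le C\|x\|$ and $\|\lambda_J\|_*\le1$. We have $|r_y|\le C\kappa$, $\|\zeta^y_J\|\le C\|\Delta_y\|+L^2\kappa\le C\sqrt h$ and $\|g_A^y\|^2\le CH$. Together with (\ref{cross}), this gives $\|x_y-g_A^y\|_*=o_P(\sqrt H)$. In the same way, $\|x_d-g_B^d\|_*=o_P(\sqrt H)$. By the Sherman--Morrison formula,
\[
(g_B^d)'\Gamma^{-1}g_A^y=\sum_{j\in A\cap B}\frac{g_j^yg_j^d}{\Sigma_{jj}}-\frac{G_yG_d}{1+V},
\]
where
\[
G_y=\sum_{j\in A}\frac{\lambda_jg_j^y}{\Sigma_{jj}},\qquad G_d=\sum_{j\in B}\frac{\lambda_jg_j^d}{\Sigma_{jj}},\qquad V=\sum_{j\in J}\frac{\lambda_j^2}{\Sigma_{jj}} .
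\]
The sum over $A\cap B$ is $o_P(H)$ by (\ref{cross}). By Step 1, $\En\widehat\eta\widehat e=O_P(n^{-1/2})=o_P(H)$. Therefore
\begin{equation}\label{refit}
n^{-1}d'My=\frac{G_yG_d}{1+V}+o_P(H).
\end{equation}

\textbf{Step 3: Size and sign of the leading term.} Consider the outcome lasso and drop the label $y$. Call $j\in A$ \emph{regular} if $j\notin S\cup\mathcal E(r)$ and $|\zeta_j|\le\delta\kappa$, for a small constant $\delta$. Since $\|\zeta_A\|^2\le Ch$, at most $2s+Ch/(\delta\kappa)^2=o(1/h)$ indices of $A\cup S$ are not regular.

For regular $j$, (\ref{kkt}) gives
\[
\sgn(\widehat\beta_j)(\lambda_jr+g_j)\ge\kappa_j-h-\delta\kappa .
\]
Both $|\lambda_jr|$ and $|g_j|$ are at most $\kappa_j-c\kappa$, by the definition of $\mathcal E(r)$ and Lemma \ref{l1}(c). Neither term can reach the right side alone. For small $\delta$, it follows that
\begin{equation}\label{signs}
\sgn(\widehat\beta_j)\,\lambda_jr\ge c\kappa\qquad\text{and}\qquad\sgn(\widehat\beta_j)\,g_j\ge c\kappa .
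\end{equation}
Since $|r|\le C\kappa$, regular indices have $|\lambda_j|\ge c$ and $\sgn(r)\lambda_jg_j\ge c\kappa$. There are at least $c/h$ of them, and every term of $G_y$ is $O(\kappa)$. Thus $\sgn(r)G_y\asymp\kappa/h$ and $V\asymp1/h$.

It remains to find the sign of $r$. By (\ref{lower}), $\|\widetilde\Delta\|_1\ge c$ and $\|\widetilde\Delta\|\le C\sqrt h$. By Cauchy--Schwarz, the indices that are not regular contribute $o(1)$ to $\|\widetilde\Delta\|_1$. On regular indices $\widetilde\Delta_j=\widehat\beta_j$, so (\ref{signs}) gives $r\lambda'\widetilde\Delta\ge c\kappa>0$. As $\lambda'\widetilde\Delta=a_y+O(\kappa)$, we conclude that $\sgn(r)=\sgn(a_y)$.

The same argument applies to the treatment lasso. By (\ref{refit}), $\sgn(a_ya_d)\,n^{-1}d'My\asymp H$ with probability tending to one.

\textbf{Step 4: The standard error.} With probability tending to one, all entries of all $W_i$ are at most $C\sqrt L$ in absolute value. Then $\max_i|u_{di}|\le C\sqrt L$.

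The projection of $\widehat\eta$ on $(1,X_J)$ has mean square $x_d'\widehat\Gamma^{-1}x_d=O_P(H)$. It has the form $w'W_i$ with $w$ being $(|J|+2)$-sparse. Lemma \ref{l1}(a) gives $\|w\|^2=O_P(H)$, so $\max_i|w'W_i|=O_P(\sqrt{HL/h})=O_P(L^{3/2})$. Therefore $\En(Md-\eta)^4=O_P(L^3H)=o_P(1)$, and likewise $\En(My-\epsilon)^4=o_P(1)$.

It follows that $\En(Md)^2=E\eta^2+o_P(1)$, so $\sgn(a_ya_d)\widetilde\alpha\asymp H$. By H\"older's inequality, $\En(Md)^2(My-\widetilde\alpha Md)^2=E\eta^2\epsilon^2+o_P(1)$. Both population moments lie in $[c,C]$, so the standard error has exact order $n^{-1/2}$. Since $\sqrt nH=L^{3/2}$, (i) follows. \qed

\section{Proofs for Section \ref{s5}}

\subsection{Proof of Proposition \ref{p1}}
Let $\ell^*(q)$ be the maximum of $|q'x|$ over the support of the distribution. This function is continuous and positive on the unit sphere, and $\ell_{(s)}(q)\le\ell^*(q)$. Fix $\delta>0$ and cover the support by finitely many open balls of radius $\delta$ centered in it. Each ball has positive probability. The number of draws is at least $\sqrt n$ and of larger order than $m$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely each ball eventually contains $m$ draws. Then $\ell_{(m)}(q)\ge\ell^*(q)-2\delta$ for all $q$. Let $\delta\downarrow0$ along a sequence. \qed

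\subsection{Proof of Proposition \ref{p2}}
Lemmas \ref{l1} and \ref{l3} apply, since they do not use Assumption \ref{a4}(ii). Consider any one of the lassos, with $\kappa$ and $h$ evaluated at its sample size. With high probability $\|g\|_\infty\le(\psi-2c_3)\kappa$, where $c_3>0$ depends only on $\psi$. Set $A=(2\psi+1)/c_3$. Let $k_1$ be the number of loadings equal to $A$, and choose $\delta$ so small that $k_1A^2c_3\kappa\le1/2$ for every training size.

Here $\Sigma=I$ and $\gamma=0$, so (\ref{kkt}) reads
\[
\widehat\beta_j=\soft(\lambda_jr+g_j-\vartheta_j,\ \psi\kappa).
\]
By Lemma \ref{l3}, $\lambda'\widehat\beta=1+O(\kappa)$ and $\|\widehat\beta\|_\infty\le C\kappa$. Moreover, $|\vartheta_j|<h/2$ outside a set $\mathcal D$ of at most $5L^6$ indices.

Suppose $r\le c_3\kappa$. For $j\notin\mathcal D$, we then have $\widehat\beta_j\le0$ if $\lambda_j=1$, and $\widehat\beta_j\le Ac_3\kappa$ if $\lambda_j=A$. This gives $\lambda'\widehat\beta\le1/2+o(1)$, a contradiction. So $r>c_3\kappa$. For $j\notin\mathcal D$, it follows that $\widehat\beta_j\ge0$, and that $\widehat\beta_j\ge(Ac_3-2\psi)\kappa=\kappa$ if $\lambda_j=A$.

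Any two of the fitted coefficient vectors therefore have inner product at least $ck_1\kappa^2-CL^6\kappa^2\ge c\kappa$. As $\alpha=0$ and $|\pi_1'\pi_3|\le C\kappa^2$, we get $\mathcal B\ge c\kappa$. The derivation of (\ref{expand}) used only a bound on the risks, and Lemma \ref{l3} supplies the bound $C\kappa$ in place of $\bar R$. Since $\widehat\alpha^o=O_P(n^{-1/2})=o_P(\kappa)$, the claim follows. \qed

\end{document}
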